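# Quantum algorithms for optimal control: sharp dimension-free conditioning of finite-horizon linear-quadratic regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent quantum algorithm for finite-horizon linear–quadratic regulation (LQR) inverts a multiple-shooting matrix. Its condition number is bounded in the horizon when the system is stabilizable and detectable. We ask how large it can be, in arbitrary state dimension, at distance $\mu$ from a violation of these assumptions. For coefficients of norm at most one and a fixed time step, we prove the bound $\exp(\Gamma_\Omega\mu^{-2}+O(\mu^{-1}))$. Here $\Omega$ is a convex set containing the numerical range of the state matrix, and $\Gamma_\Omega$ is the supremum of a Green potential of its unstable part. The constant $\Gamma_\Omega$ is optimal as $\mu\to0$. The worst case drops to $\exp(\Theta(\mu^{-1}))$ for symmetric state matrices and to $\Theta(\mu^{-2})$ for dissipative ones. If $\Gamma_\Omega>0$ and the dynamics are accessed through a block-encoding of the Hamiltonian matrix, the quantum query complexity of estimating the optimal cost to fixed additive error is $\exp((2\Gamma_\Omega+o(1))\mu^{-2})$.

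## 1 Introduction

Huang et al. [1] solve finite-horizon LQR on a quantum computer by writing the state–costate equations as a multiple-shooting linear system. They show that stabilizability and detectability make its condition number bounded in the horizon. Their bound contains a constant $M$, built from the Riccati solution and the closed-loop decay rate, which must be supplied to the algorithm. They bound $M$ uniformly in the dimension for a damped mass–spring chain, which is stable without control. The Riccati algorithms of Wang et al. [2] also take bounds on the solution norm as input.

Stabilizability and detectability have a standard quantitative form that involves no Riccati equation: the distance $\mu$ to the nearest system violating one of them [3]. This suggests a question. *How ill-conditioned can the shooting matrix be at distance $\mu$, if the dimension is unrestricted?*

Earlier estimates use other parameters. Horizon-uniform bounds on optimality systems are expressed through stabilizing feedbacks [4, 5]. Gahinet and Laub [6] relate Riccati solutions to the distance to uncontrollability. Tsiamis et al. [7] bound the discrete-time Riccati solution exponentially in the controllability index, which can equal the dimension. Summers and Ruths [8] obtain exponential lower bounds in the number of unstable modes. For bounded operators, qualitative tests of Hautus type are known [9].

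The closest results come from complex analysis. Our upper bound adapts Skoda's division argument [10] to a matrix pencil. Treil and Wick [11] bound analytic one-sided inverses by the exponential of a Green potential. An estimate of the form $\exp(O(\mu^{-2}))$ can also be extracted from their theorem, with twice the exponent obtained below.

In this work, we determine the worst-case condition number, including the constant in its exponent. The same constant governs the algebraic Riccati solution and the quantum query complexity of cost estimation. We are not aware of an earlier determination of any of these exponents.

Section 2 explains the main ideas. Sections 3 and 4 state the problems and results, Section 5 outlines the proofs, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Overview of results and key ideas

**Informal bounds.** For normalized coefficients and a fixed time step, the largest condition number over all dimensions and horizons behaves as follows as $\mu\to0$.

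| State matrix | Worst-case condition number |
|---|---|
| $A+A^\top\preceq0$ | $\Theta(\mu^{-2})$ |
| $A=A^\top$ | $\exp(\Theta(\mu^{-1}))$ |
| numerical range in $\Omega$ | $\exp((\Gamma_\Omega+o(1))\mu^{-2})$ |

**Stabilization as a division problem.** After a Laplace transform, steering the state to zero means solving $(sI-A)\hat x-B\hat u=x^0$ holomorphically in the right half-plane. The distance $\mu$ gives bounded solutions at each point. Hörmander's estimate makes them holomorphic, at the price of a weight whose Laplacian is of order $\mu^{-2}$. The dimension does not enter.

**Packing unstable modes.** A single input can control one unstable eigenvalue per area $\pi\mu^2$ while staying at distance about $\mu$ from uncontrollability. We reach this density with truncated harmonic-oscillator ladders. Each eigenvalue contributes a Blaschke factor to the cost, and their product matches the upper bound.

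## 3 Problem formulation and assumptions

The LQR problem is to minimize
$$
J=\frac12\int_0^T(x^\top Qx+u^\top Ru)\,dt+\frac12x(T)^\top Gx(T),\qquad \dot x=Ax+Bu,\quad x(0)=x^0 .
$$
Here $x\in\mathbb R^n$, $Q,G\succeq0$ and $R\succ0$. Put
$$
D=BR^{-1}B^\top,\qquad H=\begin{bmatrix}A&-D\\-Q&-A^\top\end{bmatrix}.
$$
For $m\ge2$, let $h=T/(m-1)$ and $t_k=kh$. The exact shooting matrix $L$, called $L_{\rm ex}$ in [1], acts on $q=(y_k)_{k=0}^{m-1}$, $y_k=(x_k,\lambda_k)$, by
$$
(Lq)_0=(x_0,\ \lambda_{m-1}-Gx_{m-1}),\qquad (Lq)_k=y_k-e^{hH}y_{k-1}\quad(k\ge1).
$$
The right-hand side with first block $(x^0,0)$ and all other blocks zero gives the optimal trajectory. Then $\lambda_0=P(0)x^0$ and $J^*=\frac12(x^0)^\top\lambda_0$, where $P(t)$ solves the differential Riccati equation. Under stabilizability and detectability, $P(0)$ tends to the stabilizing algebraic solution $P_+$ as $T\to\infty$ [1, Appendix B].

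**Assumption 1 (Normalization).** $\|A\|,\|D\|,\|Q\|,\|G\|\le1$ and $0<h\le1$.

The norm bounds can always be arranged by rescaling time and the cost. They give $\|H\|\le2$ and $1\le\|L\|\le9$, so $\kappa(L)=\|L\|\|L^{-1}\|$ is comparable to $\|L^{-1}\|$. Throughout, $C$ denotes an absolute constant whose value may change.

**The margin.** For $s\in\mathbb C$, define
$$
\sigma_{A,B}(s)=\min_{v\in\mathbb C^n,\ \|v\|=1}\big(\|(sI-A)^*v\|^2+\|B^*v\|^2\big)^{1/2}.
$$
This function is 1-Lipschitz. Set
$$
\sigma_c=\sigma_{A,D^{1/2}},\qquad \sigma_o=\sigma_{A^\top,Q^{1/2}},\qquad \mu_*=\min_{\operatorname{Re}s\ge0}\min\{\sigma_c(s),\sigma_o(s)\}.
$$
By the Hautus test, the system is stabilizable and detectable exactly when $\mu_*>0$. As in [3], $\mu_*$ is the norm of the smallest complex perturbation of $(A,D^{1/2})$ or $(A^\top,Q^{1/2})$ that destroys stabilizability of that pair.

Let $\Omega$ be a nonempty compact convex subset of the closed unit disc, symmetric about the real axis. The whole disc is allowed. Let $0<\mu\le1$.

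**Assumption 2 (Margin and numerical range).** $\mu_*\ge\mu$, and $v^*Av\in\Omega$ for every unit vector $v\in\mathbb C^n$.

**Problem 1 (Worst-case conditioning).** For fixed $h$, determine the supremum $\kappa(\Omega,\mu)$ of $\kappa(L)$ over all $n$, all $m$ and all systems satisfying Assumptions 1 and 2.

**Problem 2 (Query complexity).** An algorithm receives $n$, $T\ge1$, $\Omega$ and $\mu$. It has exact block-encodings of $H/4$ and $G/4$ and a unitary preparing a unit vector $x^0$, with their inverses and controlled versions. Determine the least number $\mathsf Q(\Omega,\mu,\varepsilon)$ of queries that suffices to estimate $J^*$ within $\varepsilon$ with probability $2/3$, for all $n$, $T$ and all systems satisfying the two assumptions.

The cost algorithm of [1] fits this model, because it uses $A,B,Q,R$ only through a block-encoding of $H$.

## 4 Main results

Let $\mathbb C_+=\{\operatorname{Re}s>0\}$, and let $d^2w$ denote area measure. Define
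$$
g(s,w)=\log\left|\frac{s+\bar w}{s-w}\right|,\qquad \Gamma[f]=\frac2\pi\sup_{s\in\mathbb C_+}\int_{\mathbb C_+}g(s,w)f(w)\,d^2w,\qquad \Gamma_\Omega=\Gamma[\mathbf 1_\Omega].
$$
Thus $\Gamma_\Omega>0$ exactly when $\Omega\cap\mathbb C_+$ has positive area. If $\operatorname{Re}w\le\gamma$ on $\Omega$, with $\gamma\ge0$, then $\Gamma_\Omega\le2\gamma^2$ by Lemma 1. For the unit disc, numerical evaluation gives $\Gamma_\Omega\approx0.90$.

**Theorem 1 (Dimension-free conditioning).** Under Assumptions 1 and 2, put $E=\max\{\Gamma[\sigma_c^{-2}],\Gamma[\sigma_o^{-2}]\}$. For every $n$ and $m$,
$$
\kappa(L)\le\frac{C(1+E)^2e^{E}}{h\mu^5},\qquad \|P_+\|\le\frac{C(1+E)^2e^E}{\mu^3},\qquad E\le\frac{\Gamma_\Omega}{\mu^2}+\frac C\mu .
$$
Conversely, under Assumption 1 with $G=0$ and $h$ fixed, $\sup_m\kappa(L)\ge1/(Ch\mu_*)$. The supremum is infinite if $\mu_*=0$.

At fixed $h$, a family of normalized systems is therefore well conditioned, uniformly over horizons and normalized terminal weights, **if and only if** its margins are bounded away from zero.

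**Theorem 2 (Sharp exponent).** For every $\Omega$ and every fixed $h\in(0,1]$,
$$
\lim_{\mu\to0}\mu^2\log\kappa(\Omega,\mu)=\Gamma_\Omega .
$$
The same limit holds for the supremum of $\|P_+\|$. If $\Gamma_\Omega>0$, it is attained by systems with one input, $Q=I$, $G=0$ and a 3-sparse matrix $A$ of dimension at most $\mu^{-2}$.

**Theorem 3 (Structured plants).** Consider systems satisfying Assumption 1 and $\mu_*\ge\mu$, over all $n$ and $m$.

1. If $A+A^\top\preceq0$, the supremum of $\kappa(L)$ is $\Theta(h^{-1}\mu^{-2})$.
2. If $A=A^\top$ and $h$ is fixed, it is $\exp(\Theta(\mu^{-1}))$ as $\mu\to0$.

**Quantum estimation.** Theorem 1 lets the cost algorithm of [1] run from $\mu$ and $\Omega$ alone. The resulting exponent is optimal.

**Theorem 4 (Optimal-cost estimation).** For $0<\varepsilon\le1$,
$$
\mathsf Q(\Omega,\mu,\varepsilon)\le \varepsilon^{-1}\log^{C}(3/\varepsilon)\,\exp\big(2\Gamma_\Omega\mu^{-2}+C\mu^{-1}\big).
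$$
If $\Gamma_\Omega>0$ and $\varepsilon$ is fixed, then $\lim_{\mu\to0}\mu^2\log\mathsf Q(\Omega,\mu,\varepsilon)=2\Gamma_\Omega$.

**A dimension-uniform example.** The margin can be checked directly for plants that are not stable on their own.

**Corollary 1 (Chain without damping).** Take the mass–spring chain of [1, Benchmark 1], with masses bounded above and away from zero and fixed positive stiffnesses and cost weights. Let the damping be any fixed real number, possibly zero or negative. Replace the endpoint controls by independent forces on a set of masses, such that every mass is within a fixed distance $\ell$ of two adjacent actuated masses. After normalization and at fixed $h$, $\kappa(L)$ is bounded independently of the chain length and the horizon.

## 5 Proof overview

The upper bound has three steps. Proposition 1 constructs a stabilizing trajectory whose cost is $e^E$ up to polynomial factors. Lemma 2 turns it into an observability inequality. Lemma 3 combines the inequalities for $(A,D^{1/2})$ and $(A^\top,Q^{1/2})$ to bound $L^{-1}$. This last step costs only one power of $e^E$, because the terms coupling state and costate are controlled by an energy identity.

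For the lower bound, we fill most of $\Omega\cap\mathbb C_+$ with disjoint discs and place a ladder system in each. All ladders share one input. Lemma 5 controls the margin, and Lemma 4 bounds $P_+$ from below through the eigenvalues. Adding weak actuation in every direction changes the cost of these systems sharply, which gives the query lower bound.

## 6 Conclusion

For normalized LQR at a fixed time step, the distance to unstabilizability and undetectability decides whether the shooting system is uniformly well conditioned. The unstable part of the numerical range fixes the worst-case exponent. We have not determined the constant in the symmetric case. We have also not determined the exact query exponent when $B$ is queried in place of $H$.

## Appendix A. Upper bounds on the conditioning

### A.1 The Green potential

**Lemma 1.** Under Assumptions 1 and 2, $E\le\Gamma_\Omega\mu^{-2}+C\mu^{-1}$. If $\operatorname{Re}w\le\gamma$ on $\Omega$, with $\gamma\ge0$, then $\Gamma_\Omega\le2\gamma^2$.

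*Proof.* Let $\rho(w)=\operatorname{dist}(w,\Omega)$. For a unit vector $v$, we have $\|(wI-A)^*v\|\ge|w-v^*Av|\ge\rho(w)$, and likewise for $A^\top$. Hence $\sigma_c,\sigma_o\ge\max\{\mu,\rho\}$ on $\mathbb C_+$. The region $\rho=0$ contributes at most $\Gamma_\Omega\mu^{-2}$.

The triangle inequality gives
$$
g(s,w)\le\log\Big(1+\frac{2\min\{\operatorname{Re}s,\operatorname{Re}w\}}{|s-w|}\Big).\tag{1}
$$
For $0<t\le1$, the set $\{\rho=t\}$ is a convex curve in $|w|\le2$. Its part inside any disc of radius $r$ has length at most $2\pi\min\{r,2\}$. On this curve, (1) gives $g\le\int_{|s-w|}^\infty\frac{4\,dr}{r(r+4)}$. The integral of $g$ along its part in $\mathbb C_+$ is therefore at most
$$
\int_0^\infty\frac{8\pi\min\{r,2\}}{r(r+4)}\,dr\le C .
$$
By the coarea formula, the region $0<\rho\le1$ contributes at most $C\int_0^1\max\{\mu,t\}^{-2}dt\le C/\mu$.

Where $\rho>1$, we have $\rho^{-2}\le4|w|^{-2}$. To bound $\int_{\mathbb C_+} g(s,w)|w|^{-2}d^2w$, rescale so that $|s|=1$. By (1), $g\le4|w|$ for $|w|\le\frac12$, $g\le4/|w|$ for $|w|\ge2$, and $g\le\log(1+2/|s-w|)$ in between. This region contributes at most $C$.

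The last assertion follows by integrating $\int_{\mathbb R}g(s,\xi+i\eta)\,d\eta=2\pi\min\{\operatorname{Re}s,\xi\}$ over $0<\xi<\gamma$. ∎

### A.2 The cost of stabilization

We use two published results.

- **Hörmander's estimate [12].** Let $U\subset\mathbb C$ be a domain and let $\varphi\in C^2(U)$ satisfy $\partial\bar\partial\varphi>0$. If the right side below is finite, the equation $\bar\partial v=f$ has a solution with
$$\int_U|v|^2e^{-\varphi}\le\int_U\frac{|f|^2}{\partial\bar\partial\varphi}\,e^{-\varphi}.$$
- **Paley–Wiener theorem [13].** The Laplace transform maps $L^2((0,\infty),dt/t)$ onto the holomorphic functions in $L^2(\mathbb C_+)$, and $\int_{\mathbb C_+}|\hat p|^2=\pi\int_0^\infty|p|^2dt/t$.

Both apply componentwise to vector-valued functions.

**Proposition 1.** Let $A,B$ be real with $\|A\|,\|B\|\le1$. Suppose that $\sigma=\sigma_{A,B}\ge\mu$ on the closed right half-plane, and put $E=\Gamma[\sigma^{-2}]$. For every $x^0\in\mathbb R^n$, some solution of $\dot x=Ax+Bu$, $x(0)=x^0$, satisfies
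$$
\int_0^\infty(\|x\|^2+\|u\|^2)\,dt\le\Pi\|x^0\|^2,\qquad \Pi=C(1+E)^2e^E\mu^{-3}.
$$

*Proof.* The proof of Lemma 1 shows that $0<E<\infty$. Set
$$
\delta=\frac1{3(1+E)},\qquad \epsilon=\delta\mu,\qquad \tilde A=A+\epsilon I,\qquad F(s)=[\,sI-\tilde A,\ -B\,].
$$
Since $\sigma$ is 1-Lipschitz, $\|F(s)^*v\|\ge(1-\delta)\sigma(s)\|v\|$ on $\mathbb C_+$. Define
$$
\varphi(s)=-\frac{2}{\pi(1-3\delta)}\int_{\mathbb C_+}\frac{g(s,w)}{\sigma(w)^2}\,d^2w .
$$
Because $1-3\delta=E/(1+E)$, we have $-(1+E)\le\varphi\le0$. The density $\sigma^{-2}$ is Lipschitz, so $\varphi\in C^2(\mathbb C_+)$ and
$$
\partial\bar\partial\varphi=\frac{1}{(1-3\delta)\sigma^{2}} .
$$

*Holomorphic division.* Let $U$ be a disc with closure in $\mathbb C_+$. Work in $L^2(U,e^{-\varphi})$, and let $\mathsf P$ be the orthogonal projection onto holomorphic functions. Multiplication by $F$ is bounded between the holomorphic subspaces, with adjoint $\psi\mapsto\mathsf P(F^*\psi)$.

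For holomorphic $\psi$, we have $\bar\partial(F^*\psi)=(\psi,0)$. Hörmander's estimate gives a solution $v$ of $\bar\partial v=(\psi,0)$. Then $F^*\psi-v$ is holomorphic, so
$$
\|(I-\mathsf P)F^*\psi\|^2\le\|v\|^2\le(1-3\delta)\int_U\sigma^2\|\psi\|^2e^{-\varphi}.
$$
Subtracting this from the lower bound on $\|F^*\psi\|^2$ gives
$$
\|\mathsf PF^*\psi\|^2\ge\big[(1-\delta)^2-(1-3\delta)\big]\int_U\sigma^2\|\psi\|^2e^{-\varphi}\ge\delta\mu^2\|\psi\|^2 .
$$
Multiplication by $F$ therefore has a right inverse of squared norm at most $1/(\delta\mu^2)$.

Now exhaust $\mathbb C_+$ by such discs, and apply Montel's theorem, Fatou's lemma and the bounds on $\varphi$. For every holomorphic $f\in L^2(\mathbb C_+)$, we obtain a holomorphic $X$ with
$$
FX=f,\qquad \int_{\mathbb C_+}\|X\|^2\le\frac{e^{1+E}}{\delta\mu^2}\int_{\mathbb C_+}\|f\|^2.\tag{2}
$$

*Return to the time domain.* Let
$$
\chi(t)=(1-t^2)_+e^{t\tilde A}x^0,\qquad p(t)=2t\,\mathbf 1_{[0,1]}(t)\,e^{t\tilde A}x^0 .
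$$
Then $\dot\chi=\tilde A\chi-p$ and $\int\|p\|^2dt/t\le C\|x^0\|^2$. Apply (2) to $f=\hat p$, and write $X=(\hat\xi,\hat\nu)$ by the Paley–Wiener theorem. Uniqueness of the Laplace transform gives $\dot\xi=\tilde A\xi+B\nu+p$ and $\xi(0)=0$.

The functions $x=e^{-\epsilon t}(\chi+\xi)$ and $u=e^{-\epsilon t}\nu$ solve the state equation with $x(0)=x^0$. Since $e^{-2\epsilon t}\le1/(2\epsilon t)$,
$$
\int_0^\infty(\|x\|^2+\|u\|^2)\,dt\le C\Big(1+\frac{e^{E}}{\epsilon\,\delta\mu^2}\Big)\|x^0\|^2 .
$$
Taking real parts completes the proof. ∎

Taking $B=D^{1/2}$ and using $Q\preceq I$ gives $\|P_+\|\le\Pi$, as stated in Theorem 1.

### A.3 An observability inequality

For $z\in H^1([0,T];\mathbb R^n)$, put
$$
\mathcal N(z)^2=\|z(0)\|^2+\int_0^T\big(\|\dot z-A^\top z\|^2+\|B^\top z\|^2\big)\,dt .
$$

**Lemma 2.** Under the hypotheses of Proposition 1, for every $T>0$,
$$
\|z(T)\|^2+\int_0^T\|z\|^2dt\le K\,\mathcal N(z)^2,\qquad K=C\Pi\mu^{-2}.\tag{3}
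$$
If $A+A^\top\preceq0$, one may take $K=C\mu^{-2}$.

*Proof.* Plancherel's theorem and $\sigma(i\omega)\ge\mu$ give
$$
\mu^2\int_{\mathbb R}\|z\|^2\le\int_{\mathbb R}\big(\|\dot z-A^\top z\|^2+\|B^\top z\|^2\big),\qquad z\in H^1(\mathbb R).\tag{4}
$$
Let $(x,u)$ be the trajectory of Proposition 1 starting at $z(T)$. It satisfies $\|x(T)\|^2\le2\|x\|_{L^2}\|\dot x\|_{L^2}\le C\Pi\|z(T)\|^2$. Integrating the derivative of $z(t)^\top x(T-t)$ yields
$$
\|z(T)\|^2=z(0)^\top x(T)+\int_0^T\big[(\dot z-A^\top z)^\top x(T-t)-(B^\top z)^\top u(T-t)\big]dt .
$$
By Cauchy–Schwarz, $\|z(T)\|^2\le C\Pi\,\mathcal N(z)^2$. Extend $z$ by $e^tz(0)$ for $t<0$ and by $e^{T-t}z(T)$ for $t>T$. Then (4) gives $\mu^2\int_0^T\|z\|^2\le C(\mathcal N(z)^2+\|z(T)\|^2)$, which proves (3).

In the dissipative case, extend $z$ only to the left. Let $\mathcal N_1\le C\mathcal N(z)$ be the $L^2(-\infty,T)$ norm of $(\dot z-A^\top z,\,B^\top z)$. Put
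$$
\tau=2/\mu,\qquad \theta(t)=\min\{1,(T-t)_+/\tau\},\qquad Z=\|z\|_{L^2(T-\tau,T)} .
$$
Since $\|e^{tA^\top}\|\le1$ for $t\ge0$, we have $\|z(t)\|\le\|z(t-\tau)\|+\sqrt\tau\,\mathcal N_1$. Hence $Z\le\|\theta z\|_{L^2}+\tau\mathcal N_1$. Applying (4) to $\theta z$ gives
$$
\mu\|\theta z\|_{L^2}\le\mathcal N_1+Z/\tau\le2\mathcal N_1+\tfrac\mu2\|\theta z\|_{L^2}.
$$
Thus $\|z\|_{L^2}\le\|\theta z\|_{L^2}+Z\le10\,\mathcal N_1/\mu$. Finally, $\|z(T)\|^2\le2\|z\|_{L^2}\|\dot z\|_{L^2}\le C\mathcal N_1^2/\mu^2$. ∎

### A.4 The inverse of the shooting matrix

The following energy argument is of the type used in [4].

**Lemma 3.** Under Assumption 1, suppose that (3) holds with $K\ge1$ for both pairs $(A,D^{1/2})$ and $(A^\top,Q^{1/2})$. Then $L$ is nonsingular and $\|L^{-1}\|\le CK/h$.

*Proof.* Let $Lq=r$, with $r_0=(a,c)$. On $[t_{k-1},t_k]$, define
$$
y(t)=(x(t),\lambda(t))=e^{(t-t_{k-1})H}y_{k-1}+\frac{t-t_{k-1}}h\,e^{(t-t_k)H}r_k .
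$$
This function interpolates the nodal values. It satisfies $x(0)=a$, $\lambda(T)=Gx(T)+c$, and
$$
\dot y-Hy=(f_1,f_2)=h^{-1}e^{(t-t_k)H}r_k .
$$
Set
$$
\rho^2=\|a\|^2+\|c\|^2+\int_0^T(\|f_1\|^2+\|f_2\|^2),\qquad Y^2=\|\lambda(0)\|^2+\|x(T)\|^2+\int_0^T\|y\|^2 .
$$
Then $\rho^2\le C\|r\|^2/h$. Integrating the derivative of $x^\top\lambda$ gives
$$
\begin{aligned}
S&:=\int_0^T(x^\top Qx+\lambda^\top D\lambda)+x(T)^\top Gx(T)\\
&=a^\top\lambda(0)-c^\top x(T)+\int_0^T(f_1^\top\lambda+f_2^\top x)\ \le\ \rho Y .
\end{aligned}
$$
Apply (3) for $(A^\top,Q^{1/2})$ to $z=x$, and for $(A,D^{1/2})$ to $z(t)=\lambda(T-t)$. Since $D^2\preceq D$, $Q^2\preceq Q$ and $G^2\preceq G$, both values of $\mathcal N(z)^2$ are at most $C(S+\rho^2)$. Hence $Y^2\le CK(\rho Y+\rho^2)$, so $Y\le CK\rho$.

For $t\in[t_{k-1},t_k]$, both $\|y_{k-1}\|$ and $\|y_k\|$ are at most $C(\|y(t)\|+\|r_k\|)$. Squaring, averaging over $t$ and summing over $k$ gives
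$$
\|q\|^2\le C(Y^2/h+\|r\|^2)\le CK^2\|r\|^2/h^2 .\qquad∎
$$

Lemmas 1–3 prove the upper bounds in Theorems 1, 2 and 3(1). The upper bound in Theorem 3(2) follows by taking $\Omega=[-1,1]$, for which $\Gamma_\Omega=0$.

## Appendix B. Lower bounds on the conditioning

### B.1 Approximate eigenvectors

Let $G=0$. A real matrix has the same singular values over $\mathbb C$, so complex test vectors may be used.

Suppose first that $\mu_*$ is attained by $\sigma_o$. Then there are a unit vector $\mathbf v=(v,0)$ and a number $\zeta$ with $\operatorname{Re}\zeta\ge0$ such that $\|(H-\zeta)\mathbf v\|\le\mu_*$. Since $\mu_*\le\sqrt2$, we have $|\zeta|\le3$. Duhamel's formula gives $\|(e^{hH}-e^{h\zeta})\mathbf v\|\le Ch\mu_*$.

Take $y_k=e^{kh\zeta}\mathbf v$. The boundary residual has norm one and $\|q\|^2\ge m$, so
$$
\|Lq\|/\|q\|\le m^{-1/2}+Ch\mu_* .\tag{5}
$$
If $\mu_*$ is attained by $\sigma_c$, take instead $\mathbf v=(0,v)$ with $\|(H+\zeta)\mathbf v\|\le\mu_*$, and $y_k=e^{(m-1-k)h\zeta}\mathbf v$. Again (5) holds. Letting $m\to\infty$ completes the proof of Theorem 1.

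For Theorem 3(1), take $n=1$, $A=G=0$, $D=\mu^2$ and $Q=1$. The margin is $\mu$, and $\mathbf v=(0,1)$ satisfies $\|H\mathbf v\|=\mu^2$. The constant sequence $y_k=\mathbf v$ gives (5) with $\mu^2$ in place of $\mu_*$.

### B.2 Unstable eigenvalues and a single input

**Lemma 4.** Let $(A,b)$ be a real stabilizable pair with $\|A\|,\|b\|\le1$, and let $D=bb^\top$ and $Q=I$. Suppose that all eigenvalues $c_1,\dots,c_n$ of $A$, counted with multiplicity, lie in $\mathbb C_+$. For every other point $s\in\mathbb C_+$,
$$
1+\sqrt{1+2\|P_+\|}\ \|(sI-A)^{-1}\|\ \ge\ \exp\sum_jg(s,c_j).
$$

*Proof.* The matrix $A_+=A-bb^\top P_+$ is Hurwitz. Put
$$
\phi(s)=1+b^\top P_+(sI-A)^{-1}b=\frac{\det(sI-A_+)}{\det(sI-A)} .
$$
Kalman's return-difference identity [14] states that $|\phi(i\omega)|^2=1+\|(i\omega I-A)^{-1}b\|^2$.

The rational function $\prod_j(s+\bar c_j)/\det(sI-A_+)$ is bounded and holomorphic in $\mathbb C_+$. On the imaginary axis its modulus is $1/|\phi|\le1$. The maximum principle therefore gives $|\phi(s)|\ge\exp\sum_jg(s,c_j)$. Finally, the algebraic Riccati equation gives
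$$
\|P_+b\|^2=\|A^\top P_++P_+A+I\|\le1+2\|P_+\| .\qquad∎
$$

Since $\|L^{-1}\|\ge\|P(0)\|$ and $P(0)\to P_+$, every lower bound on $\|P_+\|$ also bounds $\sup_m\kappa(L)$ from below.

### B.3 The ladder system

On $\mathbb C^N$, let $a_Ne_j=\sqrt j\,e_{j-1}$ for $0\le j<N$, with $a_Ne_0=0$. This is the truncated annihilation operator.

**Lemma 5.** Let $0<\eta<1$, $0<\tau\le1$, $0<\hbar\le\eta\tau^2$ and $\hbar N\le1$. For all $\zeta\in\mathbb C$ and $v\in\mathbb C^N$,
$$
\|(\zeta I-\sqrt\hbar\,a_N^\top)v\|^2+2\tau|v_{N-1}|^2\ge(1-\eta)\hbar\|v\|^2 .
$$

*Proof.* By continuity, assume that $\rho=|\zeta|^2>0$. Put
$$
w_j=\hbar j-\rho,\qquad f_j=\min\{w_j,\ (1-\eta)w_j,\ \tau\}.
$$
Then $f_0=-\rho$, and $0<\rho+f_j\le\hbar j\le1$ for $1\le j<N$. We use
$$
|p-q|^2\ge(1-t)|p|^2+(1-t^{-1})|q|^2,\qquad t>0,
$$
with $t=(\rho+f_j)/\rho$. For $j\ge1$, it gives
$$
|\zeta v_j-\sqrt{\hbar j}\,v_{j-1}|^2\ge-f_j|v_j|^2+\Big(f_j+\frac{f_j(w_j-f_j)}{\rho+f_j}\Big)|v_{j-1}|^2 .
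$$
The term with $j=0$ equals $-f_0|v_0|^2$. After summation, the coefficient of $|v_{j-1}|^2$, for $1\le j<N$, is
$$
(f_j-f_{j-1})+\frac{f_j(w_j-f_j)}{\rho+f_j}.
$$
Both summands are nonnegative. If $f_j<\tau$, the first is at least $(1-\eta)\hbar$. If $f_j=\tau$, then $w_j-f_j\ge\eta\tau$, so the second is at least $\eta\tau^2\ge\hbar$. The coefficient of $|v_{N-1}|^2$, including the added term, is $2\tau-f_{N-1}\ge\tau\ge\hbar$. ∎

### B.4 Proof of Theorem 2

If $\Gamma_\Omega=0$, the lower bound follows from any fixed scalar system with $A\in\Omega\cap\mathbb R$ and $D=Q=1$. Assume that $\Gamma_\Omega>0$, and fix $0<\eta<1$.

*Choice of discs.* Choose $s_0\in\mathbb C_+$ such that
$$
\frac2\pi\int_{\Omega\cap\mathbb C_+}g(s_0,w)\,d^2w>(1-\eta)\Gamma_\Omega .
$$
Take the interior of $\Omega\cap\mathbb C_+\cap\{\operatorname{Im}w>0\}$ and remove $s_0$ and $\bar s_0$. By Vitali's covering theorem, disjoint closed discs inside this open set cover it up to a null set. Keep sufficiently many of them, together with their mirror images.

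This gives disjoint discs $\mathbb D_1,\dots,\mathbb D_\ell$, with centres $c_i$ and radii $r_i$. Since $g(s_0,\cdot)$ is harmonic on each disc,
$$
2\sum_ir_i^2\,g(s_0,c_i)=\frac2\pi\sum_i\int_{\mathbb D_i}g(s_0,w)\,d^2w\ge(1-\eta)\Gamma_\Omega.\tag{6}
$$
Let $\beta\in(0,1]$ be a lower bound on the distances between the discs and from $s_0$ to each disc. None of these choices depends on $\mu$.

*The system.* For small $\mu$, put $\hbar=\mu^2/(1-\eta)$ and $N_i=\lfloor r_i^2/\hbar\rfloor$. Define
$$
A=\bigoplus_iA_i,\qquad A_i=c_iI+\sqrt\hbar\,a_{N_i},\qquad b=\ell^{-1/2}\bigoplus_ie_{N_i-1},
$$
and take $D=bb^*$, $Q=I$, $G=0$.

We have $\|A_i-c_iI\|\le r_i$. Hence $\|A\|\le1$, and the numerical range lies in $\Omega$ by convexity. Also $\|b\|=1$, and $n\le\mu^{-2}$ because $\sum_ir_i^2\le1$.

The blocks come in conjugate pairs, so $A=A'\oplus\overline{A'}$ and $b=(b',b')$ with $b'$ real. The unitary $2^{-1/2}\left[\begin{smallmatrix}I&I\\-iI&iI\end{smallmatrix}\right]$ transforms this pair into
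$$
\begin{bmatrix}\operatorname{Re}A'&-\operatorname{Im}A'\\ \operatorname{Im}A'&\operatorname{Re}A'\end{bmatrix},\qquad \begin{bmatrix}\sqrt2\,b'\\0\end{bmatrix}.
$$
This is a real system with a 3-sparse state matrix. All quantities below are unitarily invariant.

*The margin.* Clearly $\sigma_o\ge1$. Given $s\in\mathbb C$, let $\mathbb D_i$ be a nearest disc. Every other disc is at distance at least $\beta/2$ from $s$. Split a vector $v$ into its $i$th block $v^{(i)}$ and the rest $v'$. Then
$$
\|(sI-A)^*v\|^2\ge\|(sI-A_i)^*v^{(i)}\|^2+\frac{\beta^2}4\|v'\|^2,
$$
and
$$
|b^*v|^2\ge\frac{\beta^2}8|b^*v|^2\ge\frac{\beta^2}{16\ell}\,|v^{(i)}_{N_i-1}|^2-\frac{\beta^2}8\|v'\|^2 .
$$
Add these inequalities and apply Lemma 5 with $\tau=\beta^2/(32\ell)$. Once $\hbar\le\eta\tau^2$, we obtain $\sigma_c(s)^2\ge(1-\eta)\hbar=\mu^2$. Thus Assumption 2 holds.

*The cost.* The eigenvalue $c_i$ has multiplicity $N_i$, and $\|(s_0I-A)^{-1}\|\le1/\beta$. Lemma 4 and (6) give
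$$
1+\beta^{-1}\sqrt{1+2\|P_+\|}\ \ge\ \exp\Big(\frac{(1-\eta)^2\Gamma_\Omega}{2\mu^2}-\sum_ig(s_0,c_i)\Big).
$$
Therefore
$$
\liminf_{\mu\to0}\mu^2\log\|P_+\|\ge(1-\eta)^2\Gamma_\Omega.\tag{7}
$$
Letting $\eta\to0$ and using Theorem 1 completes the proof. ∎

### B.5 Symmetric plants

Take $A=\operatorname{diag}(\frac12+\frac j{2n})_{j=1}^n$, $b=n^{-1/2}(1,\dots,1)^\top$, $Q=I$ and $G=0$. Given $s$, let $A_{kk}$ be a nearest diagonal entry. Then $|s-A_{jj}|\ge|j-k|/(4n)$, and Cauchy–Schwarz gives
$$
\sum_{j\ne k}|v_j|\le8n\|(sI-A)^*v\| .
$$
Also $|v_k|\le\sqrt n\,|b^\top v|+\sum_{j\ne k}|v_j|$. Hence $\|v\|\le\sqrt n\,|b^\top v|+16n\|(sI-A)^*v\|$, and the margin is at least $1/(17n)$.

Choose $n=\lfloor1/(17\mu)\rfloor$. Lemma 4 at $s=2$ gives $1+\sqrt{1+2\|P_+\|}\ge(5/3)^n$. This proves the lower bound in Theorem 3(2). ∎

## Appendix C. Quantum query complexity

### C.1 The upper bound

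Choose $m-1=\lceil32T\rceil$. Then $h\ge1/33$ and $h\|H\|<1/(4\pi)$, which is the step condition of [1].

Algorithm 1 of [1], analysed in Appendix E there, uses its parameter $K_{\rm ex}$ only as an upper bound on $\|L^{-1}\|$. Given any such bound $\nu$, it block-encodes an approximation of $L^{-1}$ with normalization $O(\nu)$, using $\nu\operatorname{polylog}(\nu/\varepsilon)$ queries to $H$ and $G$. It then estimates $J^*$ with $O(\nu/\varepsilon)$ uses of this encoding and of the state preparation.

Theorem 1 supplies $\nu=\exp(\Gamma_\Omega\mu^{-2}+C\mu^{-1})$. This proves the upper bound in Theorem 4.

### C.2 The lower bound

Take the real system of Appendix B.4. Choose $T\ge1$ such that $p:=\|P(0)\|\ge\|P_+\|/2$, and let $x^0$ be a leading unit eigenvector of $P(0)$. For small $\mu$, we have $p\ge12$. Define
$$
D_\theta=bb^\top+\theta(I-bb^\top),\qquad 0\le\theta\le1 .
$$
Since $bb^\top\preceq D_\theta\preceq I$, all these systems satisfy both assumptions. Write $J^*(\theta)$ for their optimal costs, so that $J^*(0)=p/2$.

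For $\theta>0$, take $B=D_\theta^{1/2}$ and $R=I$. The feedback $u=-D_\theta^{-1/2}(A+I)x$ produces $x(t)=e^{-t}x^0$. Since $D_\theta\succeq\theta I$,
$$
J^*(\theta)\le\tfrac14(1+4/\theta)\le\frac5{4\theta}.
$$
In particular, $J^*(5/p)\le p/4$.

Divide $[0,5/p]$ into $\lfloor p/(12\varepsilon)\rfloor$ equal intervals. At the endpoints of one of them, the costs differ by at least $3\varepsilon$. The corresponding Hamiltonian matrices differ in norm by at most $120\varepsilon/p^2$.

Encode $X=H/4$, padded with zeros, by the unitary
$$
\begin{bmatrix}X&\sqrt{I-XX^\top}\\ \sqrt{I-X^\top X}&-X^\top\end{bmatrix}.
$$
For $\|X\|\le1/2$, the power series of the square root shows that this unitary is $C$-Lipschitz in $X$. The other oracles are the same for both instances.

By the hybrid argument [15], the final states after $k$ queries differ in norm by at most $Ck\varepsilon/p^2$. A successful estimator distinguishes the two instances with bounded error, so $k\ge p^2/(C\varepsilon)$. Combining this with (7) and letting $\eta\to0$ proves Theorem 4. ∎

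## Appendix D. The mass–spring chain

The chain has
$$
A=\begin{bmatrix}-\delta\mathcal M^{-1}&-\mathcal K\\ \mathcal M^{-1}&0\end{bmatrix},\qquad B=\begin{bmatrix}\mathcal F\\0\end{bmatrix},\qquad Q=\operatorname{diag}(\mathcal M^{-1},\mathcal K).
$$
Here $\mathcal M$ is the diagonal mass matrix, $\mathcal K=k_0I+k_1\operatorname{tridiag}(-1,2,-1)$, and the columns of $\mathcal F$ are the coordinate vectors of the actuated masses. The weights $R$ and $G$ are fixed multiples of $I$ and $Q$. All norms are uniformly bounded, so normalization changes the margin by a bounded factor.

Since $Q$ is uniformly positive definite, $\sigma_o$ is bounded below. We also have $\sigma_c(s)\ge1$ when $|s|\ge\|A\|+1$. For the remaining $s$, put $\zeta=\bar s$ and write $(\zeta I-A^\top)(p,p')=(f_1,f_2)$. Eliminating $p'$ gives
$$
p'=(\zeta\mathcal M+\delta I)p-\mathcal Mf_1,\qquad (\zeta^2\mathcal M+\zeta\delta I+\mathcal K)p=f:=f_2+\zeta\mathcal Mf_1 .
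$$
The second equation is a three-term recurrence with bounded diagonal coefficients and off-diagonal coefficient $-k_1\ne0$. Starting from an actuated pair $i,i+1$ within distance $\ell$ of $j$, it yields
$$
|p_j|\le C'\Big(|p_i|+|p_{i+1}|+\sum_{|k-j|\le\ell+1}|f_k|\Big),
$$
where $C'$ depends only on $\ell$ and the fixed parameters.

Each index appears on the right for a bounded number of values of $j$. Summing squares and using the formula for $p'$ gives
$$
\|(p,p')\|\le C''\big(\|\mathcal F^\top p\|+\|(f_1,f_2)\|\big),
$$
with $C''$ independent of the chain length. The margin is therefore uniformly positive, and Theorem 1 proves Corollary 1. ∎
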